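# Seminormality of differential inclusions in norms that ignore the velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential inclusion with endpoint constraints is seminormal if endpoint errors can be corrected at linear cost along all trajectories near a given one. The cost is usually measured in a Sobolev norm. We ask what happens when only the state is measured. We consider integrably bounded, possibly nonconvex inclusions, parametrized by vector fields of class $\mathcal C^1$ in the state, whose convexified graph is Mordukhovich regular along the reference trajectory. For these, we prove that seminormality in the uniform norm is equivalent to seminormality in $W^{1,1}$ and to normality, and we compute its exact modulus. The same holds for the $L^q$ norm of the state plus the endpoint values, when $q>1$ and the bounds on the data lie in $L^{q'}$. Examples show that the equivalence fails for strong controllability, and that neither boundedness nor regularity can be removed.

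**Key Words.** Differential inclusion, seminormality, strong controllability, error bound, limiting normal cone, abnormal extremal.

**AMS subject classifications.** 49J53, 49K21, 93B05, 34A60.

## 1 Introduction

We study the system

$$\dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[0,1],\qquad (x(0),x(1))\in S, \tag{1}$$

where $S\subset\mathbb R^n\times\mathbb R^n$ is closed. Let $C\subset W^{1,1}$ be the set of all trajectories of $F$, and put

$$w(x)=(x(0),x(1)),\qquad G(e)=\{x\in C:\ w(x)+e\in S\}.$$

Fix a solution $z$ of (1) and a norm $\|\cdot\|_X$ on arcs, with distance $d_X$. The first two notions below are those of Jourani [9], who uses Sobolev norms such as $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$.

- The system is *strongly locally controllable* at $z$ in $X$ if $d_X(z,G(e))\le\alpha|e|$ for some $\alpha>0$ and all small $e$.

- It is *seminormal* at $z$ in $X$ if there are $\alpha,r>0$ such that
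$$d_X(x,G(e))\le\alpha\, d(w(x)+e,S) \tag{2}$$
whenever $x\in C$, $\|x-z\|_X\le r$ and $|e|\le r$. The infimum of these $\alpha$ is the *modulus* $\operatorname{reg}_X\in[0,+\infty]$.

- It is *normal* at $z$ if no nonzero arc $p$ satisfies the Euler–Lagrange inclusion, the maximum condition and the transversality condition (see Section 2).

It is observed in [9] that controllability in a Sobolev norm implies controllability in the uniform norm. For strong controllability, the uniform norm gives a strictly weaker property. Consider

$$\dot x\in\{(u_1,u_2,x_1u_2):\ u_1^2+u_2^2\le1\},\qquad x(0)=x(1)=0. \tag{3}$$

The solution $z=0$ is not normal. However, about $1/\delta$ loops of radius about $\delta$ move $x_3$ by $\delta$, so (3) is strongly locally controllable in the uniform norm. This is the mechanism behind Goh's condition [1, 7]. One might therefore expect seminormality in the uniform norm to be weaker than its Sobolev version, and to involve Lie brackets.

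The known sufficient conditions for (2) do not settle this. Estimates of this type follow from normality, or from surjectivity of a linearization, in the work of Frankowska [6], Ioffe [8] and Jourani [9]. Recently, Bivas and Minkov [5] obtained one from a tangential condition. These estimates control the velocity or the control, and give (2) in the uniform norm only as a by-product. We know of no earlier converse, and no formula for the modulus, in a norm that does not involve the velocity.

We show that, under the hypotheses below, the expectation is wrong. Seminormality in the uniform norm forces normality, and hence the Sobolev estimate. Moreover, its modulus is determined by the first-order adjoint system, so brackets do not even improve the constant.

The reason is that, near an abnormal trajectory, there are rapidly oscillating trajectories along which further loops gain almost nothing. They are constructed in Section 3, which contains the new part of the argument. Section 4 gives the modulus, the equivalence, and the limiting normal cone to $C$ in the space of continuous functions. Section 5 contains the examples.

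We fix $q\in\,]1,\infty]$, with conjugate exponent $q'\in[1,\infty[$. Sections 3 and 4 assume the following hypotheses.

**(H₁)** *$F(t,x)=f(t,x,U(t))$, where $U$ is measurable with nonempty compact values in $\mathbb R^l$. The mapping $f$ is measurable in $t$, and $f$ and $f_x$ are continuous in $(x,u)$. There is $k\in L^{q'}$ such that $|f(t,x,u)|+|f_x(t,x,u)|\le k(t)$ for all $x$ and all $u\in U(t)$.*

**(H₂)** *For almost all $t$, the graph of $\operatorname{co}F(t,\cdot)$ is Mordukhovich regular at $(z(t),\dot z(t))$, that is, its Fréchet and limiting normal cones coincide there.*

**(H₃)** *$X$ is the space of continuous functions $[0,1]\to\mathbb R^n$, with a norm satisfying, for some $c_1,c_2>0$,*
$$c_1\big(|w(y)|+\|y\|_q\big)\le\|y\|_X\le c_2\|y\|_\infty .$$

The main case is $q=\infty$, $\|\cdot\|_X=\|\cdot\|_\infty$ and $k\in L^1$. No regularity is required of $S$ or of $\dot z$.

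## 2 Background

We write $N^F_\varepsilon$, $N^F$, $N_L$ and $D_L^*$ for the $\varepsilon$-normals, the Fréchet and limiting normal cones, and the limiting coderivative [11]. The closed unit ball is $\mathbb B$. For measurable selections, Ekeland's principle and the Filippov–Ważewski relaxation theorem, see [12]. We also use the following two results.

*Superposition principle* ([2, Theorem 8.2.1]). Let $\pi$ be a probability measure on $\mathbb R^d$, and let $b$ be a bounded Borel vector field with $\operatorname{div}(b\pi)=0$. For each $M>0$ there is a random absolutely continuous curve $\kappa$ on $[0,M]$ such that $\kappa'=b(\kappa)$ a.e. and $\kappa(s)$ has law $\pi$ for every $s$.

*Bárány–Grinberg theorem* ([3]). Let $Z_1,\dots,Z_j$ be subsets of the unit ball of $\mathbb R^d$ with $0\in\operatorname{co}Z_i$. Then one can choose $a_i\in Z_i$ so that $|a_1+\dots+a_i|\le2d$ for every $i\le j$.

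Choose a control $\bar u$ generating $z$. Set $A(t)=f_x(t,z(t),\bar u(t))$ and

$$D(t)=\operatorname{co}\big\{\big(f(t,z(t),u)-\dot z(t),\ f_x(t,z(t),u)-A(t)\big):\ u\in U(t)\big\},$$

$$V(t)=\operatorname{co}F(t,z(t))-\dot z(t),\qquad \Pi(t)=\{p:\ \langle p,v\rangle\le0\ \ \forall v\in V(t)\}.$$

Thus $V(t)$ is the first projection of $D(t)$, and the maximum condition reads $p(t)\in\Pi(t)$.

**Lemma 2.1** *Under (H₁), hypothesis (H₂) holds if and only if, for almost all $t$,*
$$(0,B)\in D(t),\ p\in\Pi(t)\ \Longrightarrow\ B^Tp=0. \tag{4}$$
*In that case $D_L^*F(t,\cdot)(z(t),\dot z(t))(-p)=\{-A(t)^Tp\}$ for all $p\in\Pi(t)$.*

**Proof.** Fix $t$ and omit it. The graph $\mathcal G$ of $\operatorname{co}F$ is the union of the graphs of the $\mathcal C^1$ mappings $f_\mu=\int f(\cdot,u)\,d\mu(u)$, where $\mu$ is a probability on $U$. A Fréchet normal $(\xi,p)$ at $(x,f_\mu(x))$ therefore satisfies $\xi=-Df_\mu(x)^Tp$, and $p$ is normal to $\operatorname{co}F(x)$ at $f_\mu(x)$. By compactness, a limiting normal at $(z,\dot z)$ satisfies $p\in\Pi$ and $\xi=-(A+B)^Tp$ for some $(0,B)\in D$. The last relation also holds for limiting normals to the graph of $F$.

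Suppose (4) holds, and let $p\in\Pi$. Let $(x_i,f_{\mu_i}(x_i))\to(z,\dot z)$, and let $(v_i,B_i)\in D$ correspond to $\mu_i$. Then $v_i\to0$, so $B_i^Tp\to0$, and
$$\langle p,f_{\mu_i}(x_i)-\dot z-A(x_i-z)\rangle=\langle p,v_i+B_i(x_i-z)\rangle+o(|x_i-z|)\le o(|x_i-z|).$$
Thus $(-A^Tp,p)$ is a Fréchet normal to $\mathcal G$, hence to the graph of $F$. This proves regularity and the coderivative formula.

Conversely, suppose $\mathcal G$ is regular, and let $p\in\Pi$. Let $(x_i,\phi_i)$ maximize $\langle p,\phi\rangle-i|x-z|^2-|\phi-\dot z|^2$ over $\mathcal G$. Then
$$i|x_i-z|^2+|\phi_i-\dot z|^2\le k|p|\,|x_i-z|.$$
So the Fréchet normals $(-2i(x_i-z),\,p-2(\phi_i-\dot z))$ cluster at a limiting normal $(\xi,p)$ at $(z,\dot z)$. By regularity it is a Fréchet normal, so $\xi=-(A+B)^Tp$ for every $(0,B)\in D$. Since $(0,0)\in D$, we get (4). ◇

In particular, (H₂) holds for $F(t,x)=f_0(t,x)+f_1(t,x)U(t)$ whenever the matrix $f_1(t,z(t))$ is injective, whatever the compact sets $U(t)$ are.

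By the lemma, the adjoint conditions (9)–(11) of [9] reduce to

$$\dot p=-A^Tp,\qquad p(t)\in\Pi(t)\ \text{a.e.},\qquad (p(0),-p(1))\in N_L(S,w(z)). \tag{5}$$

Normality means that $p=0$ is the only solution of (5).

Let $\mathcal P$ be the set of functions $p$ of bounded variation with $p(t)\in\Pi(t)$ a.e. For $p\in\mathcal P$, put

$$\Phi_p(y)=\int_0^1\langle p,\dot y-Ay\rangle\,dt .$$

Integration by parts identifies $\Phi_p$ with a vector measure, so it is continuous for the uniform norm. For $\zeta=(\zeta_0,\zeta_1)$, the measure $w^*\zeta+\Phi_p$ equals $-(dp+A^Tp\,dt)$ on $]0,1[$. Its atoms at $0$ and $1$ are $\zeta_0-p(0^+)$ and $\zeta_1+p(1^-)$. It is thus the residual in the adjoint equation and the transversality condition.

## 3 Almost critical trajectories

In (3), with $p=(0,0,1)$, the functional $\Phi_p$ can be increased from $z$ at a linear rate in the uniform norm. The next theorem shows that such a rate never persists in a uniform neighbourhood of $z$.

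**Theorem 3.1** *Assume (H₁) and (H₂). Let $p\in\mathcal P$ and $\varepsilon>0$. Then there are $\delta_j\to0^+$ and $x_j\in C$, with $\|x_j-z\|_\infty=O(\delta_j)$, such that*
$$\Phi_p(x-x_j)\le\varepsilon\delta_j\qquad\text{for all }x\in C\text{ with }\|x-x_j\|_q\le\delta_j .$$

We may assume $|p|\le1$. The proof uses three lemmas.

A trajectory $x$ of $\operatorname{co}F$ is generated by a relaxed control, which determines a measurable selection $(v,B)$ of $D$. With $y=x-z$, we have $|v|,|B|,|\dot y|\le2k$ and

$$|\dot y-v|\le k|y|,\qquad |\dot y-v-(A+B)y|\le\omega(t,|y|)\,|y|. \tag{6}$$

Here $\omega(t,\cdot)\le2k(t)$ is a modulus of continuity of $f_x(t,\cdot,u)$ at $z(t)$, uniform in $u\in U(t)$. Conversely, every measurable selection of $D$ arises from a relaxed trajectory starting at $z(0)$. Relaxed trajectories are equicontinuous, so for them $L^q$ convergence implies uniform convergence.

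Let
$$K(t)=\{v\in V(t):\ -sv\in V(t)\text{ for some }s>0\}.$$
This is the smallest face of $V(t)$ containing $0$. It is compact and convex, it is measurable in $t$, and $0$ lies in its relative interior. Let $L(t)$ be its span and $P(t)$ the orthogonal projection onto $L(t)$. Note that $p(t)\perp K(t)$.

Part b) of the first lemma is a variant of Visintin's strong convergence principle [13].

**Lemma 3.1** *There is a measurable matrix function $\Gamma$ with the following properties.*

*a) If $(v,B)\in D(t)$ and $v\in K(t)$, then $B^Tp(t)=\Gamma(t)v$. In particular, $|\Gamma(t)v|\le2k(t)$ on $K(t)$. Moreover, $\Omega:=\Gamma-\Gamma^T$ satisfies $\Omega=P\Omega P$.*

*b) Let $(v_j,B_j)$ be selections of $D$ with $v_j\to0$ weakly in $L^1$, and let $\tilde v_j(t)$ be the point of $K(t)$ nearest to $v_j(t)$. Then $v_j-\tilde v_j\to0$ and $B_j^Tp-\Gamma\tilde v_j\to0$ in $L^{q'}$.*

**Proof.** a) Given $v\in K$, fix $(-sv,B')\in D$ with $s>0$. For any $(v,B)\in D$, convexity and (4) give $(sB+B')^Tp=0$. So $B^Tp$ depends only on $v\in K$. This function has a convex graph and vanishes at $0$. It is therefore the restriction of a unique linear mapping $\Gamma_0$ with $\Gamma_0=\Gamma_0P$, and $\Gamma_0$ is measurable in $t$. Put $\Gamma=\Gamma_0+\Gamma_0^T(I-P)$. Then $\Gamma=\Gamma_0$ on $L$, and $\Gamma-\Gamma^T=P(\Gamma_0-\Gamma_0^T)P$.

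b) Any Young measure generated by a subsequence of $(v_j,B_j)$ is carried by $D(t)$. Its first marginal has barycentre $0$, so it is carried by the face $K(t)$. By a), the integrand $|v-\tilde v|^{q'}+|B^Tp-\Gamma\tilde v|^{q'}$ vanishes on the support of the Young measure. This integrand is continuous in $(v,B)$ and is bounded on $D(t)$ by a multiple of $k(t)^{q'}$. The conclusion follows. ◇

**Lemma 3.2** *Let $r_j\to0^+$, and let $x_j,x_j'$ be relaxed trajectories with selections $(v_j,B_j)$ and $(v_j',B_j')$. Put $\eta_j=x_j'-x_j$. Suppose that*

*i) $\|x_j-z\|_\infty=O(r_j)$ and $\|\eta_j\|_q=O(r_j)$;*

*ii) $v_j(t)\in K(t)$, and $v_j=0$ outside a fixed set $E$ on which $\Gamma$ is bounded.*

*Let $\tilde v_j(t)$ be the point of $K(t)$ nearest to $v_j'(t)$. Then $\dot\eta_j-(\tilde v_j-v_j)\to0$ in $L^{q'}$, and*
$$\Phi_p(\eta_j)\le\int_0^1\langle\Omega v_j+\Gamma(\tilde v_j-v_j),\eta_j\rangle\,dt+o(r_j). \tag{7}$$

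**Proof.** We omit the index $j$. Both $y=x-z$ and $y'=x'-z$ tend to $0$ uniformly. By (6), $\dot y-v\to0$ and $\dot y'-v'\to0$ in $L^{q'}$. Hence $v'\to0$ weakly in $L^1$, and Lemma 3.1 b) gives the first assertion.

Since $\langle p,v\rangle=0$ and $\langle p,v'\rangle\le0$, relation (6), Lemma 3.1 and Hölder's inequality give
$$\Phi_p(y)=\int\langle\Gamma v,y\rangle+o(r),\qquad \Phi_p(y')\le\int\langle\Gamma\tilde v,y+\eta\rangle+o(r).$$
As $\Gamma\tilde v-\Gamma^Tv=\Omega v+\Gamma(\tilde v-v)$, it remains to prove
$$\int\big[\langle\Gamma(\tilde v-v),y\rangle+\langle\Gamma^Tv,\eta\rangle\big]\,dt=o(r). \tag{8}$$

Replace $\Gamma$ by a $\mathcal C^1$ matrix function $\Lambda$ with compact support in $]0,1[$. Up to $o(r)$, the left side of (8) becomes
$$\int\big[\langle\Lambda\dot\eta,y\rangle+\langle\Lambda\eta,\dot y\rangle\big]=-\int\langle\dot\Lambda\eta,y\rangle=O(r^2).$$
The error made in this replacement is at most a constant, independent of $\Lambda$, times
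$$r\Big(\big\|\max_{a\in K}|(\Gamma-\Lambda)a|\,\big\|_1+\big\|k1_E|\Gamma-\Lambda|\,\big\|_{q'}\Big).$$
The bracket can be made arbitrarily small. To see this, first replace $\Gamma$ by $\Gamma1_{\{|\Gamma|\le i\}}$ with $i$ large, using $|\Gamma a|\le2k$ on $K$. Then approximate this bounded function boundedly and almost everywhere. This proves (8). ◇

To make the right side of (7) small, we want $-\Omega v_j$ to be nearly the derivative of a small covector which exposes $v_j$ in $K$. For a fixed face, this is a Hamiltonian equation on the polar body. In the plane it is the equation of sub-Finsler geodesics in the Heisenberg group [4]. In higher dimension, some solutions may slide along singularities of the support function. Preservation of volume shows that typical solutions spend little time near them.

**Lemma 3.3** *Let $L\subset\mathbb R^n$ be a subspace, and let $\Omega$ be a skew matrix with $\Omega L\subset L$. Let $K\subset L$ be compact and convex, with $L\cap R^{-1}\mathbb B\subset K\subset R\mathbb B$. Let $\sigma$ be its support function, and $g(\kappa)$ the element of least norm of $\partial\sigma(\kappa)$. Let $\pi$ be the normalized Lebesgue measure on*
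$$Q=\{\kappa\in L:\ \sigma(\kappa)\le1\}\subset R\mathbb B .$$
*For $0<\lambda\le1/(nR)$, put*
$$\beta(\kappa)=\max_{|h|\le\lambda}\big[\sigma(\kappa+h)-\langle\kappa+h,g(\kappa)\rangle\big]\in[0,2R\lambda].$$
*Then:*

*a) $\int g\,d\pi=0$;*

*b) for each $M>0$ there is a random curve $\kappa:[0,M]\to Q$ with $\kappa'=-\Omega g(\kappa)$ a.e., such that every $\kappa(s)$ has law $\pi$;*

*c) $\int\beta\,d\pi\le4n^3R^2\lambda^2$.*

**Proof.** We may assume $d=\dim L\ge1$. The function $\psi=(1-\sigma)_+$ is Lipschitz on $L$ and has compact support, and $\nabla\psi=-1_Qg$ a.e. This gives a). Since $\Omega$ is skew, $\operatorname{div}(\Omega\nabla\psi)=0$ in the sense of distributions. So b) follows from the superposition principle.

For c), the bracket defining $\beta$ equals
$$b(\kappa,h)=\sigma(\kappa+h)-\sigma(\kappa)-\langle h,g(\kappa)\rangle .$$
It is nonnegative and convex in $h$, and it depends only on the projection of $h$ onto $L$. Take $h\in L$ with $s:=R|h|\le1$. As $\sigma$ is $R$-Lipschitz, we have $|\sigma-1|\le s$ on $Q\triangle(Q+h)$, and $(1-s)Q\subset Q\cap(Q+h)$. By a),
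$$\int b(\kappa,h)\,d\pi=\frac1{|Q|}\Big(\int_{Q+h}(\sigma-1)-\int_Q(\sigma-1)\Big)\le2s\big(1-(1-s)^d\big)\le2dR^2|h|^2 .$$
The ball of radius $\lambda$ in $L$ lies in the convex hull of the $2d$ points $\pm\sqrt d\,\lambda e_i$, where $(e_i)$ is an orthonormal basis of $L$. Summing the estimate over these points gives c). ◇

**Proof of Theorem 3.1.**

*Step 1: the constants.* By Lusin's theorem, there is a compact set $E\subset[0,1]$ with $\|k1_{E^c}\|_{q'}\le\varepsilon$ on which $K$, $P$ and $\Gamma$ are continuous. We may also arrange that, for some $R\ge1$,
$$|\Gamma(t)|\le R,\qquad L(t)\cap R^{-1}\mathbb B\subset K(t)\subset R\mathbb B\qquad\forall t\in E .$$
Choose $M\ge2$ large and $c>0$ small, so that $\lambda:=c^{2/3}\le1/(nR)$ and
$$4n^3R^2c^{1/3}+7R^2\big(2/M+Rc^{1/3}\big)^{1/q'}\le\varepsilon. \tag{9}$$
These constants stay fixed, and all asymptotic notation refers to $j\to\infty$.

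*Step 2: the trajectories.* Put $r=r_j=1/(Mj)$, and divide $[0,1]$ into $j$ intervals of length $Mr$. On an interval $I$, use the variable $s=(t-\inf I)/r\in[0,M]$. Let $E_j$ be the union of the intervals that meet $E$. Since $E$ is compact, $|E_j\setminus E|\to0$.

For each such interval, pick $t_I\in I\cap E$ and apply Lemma 3.3 to $K(t_I)$ and $\Omega(t_I)$. Let $\sigma_I$ be the support function of $K(t_I)$. For a sample curve $\kappa$, write $g(t)$ and $\beta(t)$ for the values of $g$ and $\beta$ at $\kappa(s)$.

By uniform continuity, there are $\theta_j\to0$ such that $K(t)$ and $K(t_I)$ are within Hausdorff distance $\theta_j$ for $t\in I\cap E$. Hence $P(t)K(t_I)\subset(1+R\theta_j)K(t)$. Define
$$v_j(t)=\frac{P(t)g(t)}{1+R\theta_j}\quad(t\in E),\qquad v_j(t)=0\quad(t\notin E).$$
Then $v_j(t)\in K(t)$, and $v_j-g\to0$ uniformly on $E$, whatever the samples.

By Lemma 3.3, the random vector
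$$\Big(\int_Iv_j\,dt,\ \int_I(\beta-\mathbb E\beta)\,dt\Big)\in\mathbb R^{n+1}$$
has mean exactly zero and norm $O(r)$. So $0$ lies in the convex hull of its values. The Bárány–Grinberg theorem selects one sample on each interval so that all partial sums are $O(r)$. With this choice,
$$\sup_t\Big|\int_0^tv_j\Big|=O(r),\qquad\int_{E_j}\beta\,dt\le4n^3R^2\lambda^2+o(1). \tag{10}$$

Complete $v_j$ to a selection $(v_j,B_j)$ of $D$, and let $\hat x_j$ be a corresponding relaxed trajectory from $z(0)$. By (6), (10) and Gronwall's lemma, $\|\hat x_j-z\|_\infty=O(r)$.

*Step 3: the exposing covector.* Put $h_j(t)=r\min\{1,s,M-s\}\,\kappa(s)$ on $E_j$, and $h_j=0$ elsewhere. This function is Lipschitz, vanishes at $0$ and $1$, and satisfies $|h_j|\le Rr$. On each interval of $E_j$ we have $\sigma_I(h_j)=\langle h_j,g\rangle$.

Let $T_j$ be the set where $s\notin[1,M-1]$, so that $|T_j|\le2/M$. The function $\dot h_j+\Omega v_j$ is bounded by $5R^2$, vanishes outside $E_j$, and tends to $0$ uniformly on $E\setminus T_j$. Therefore
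$$\|\dot h_j+\Omega v_j\|_{q'}\le5R^2(2/M)^{1/q'}+o(1). \tag{11}$$

*Step 4: the estimate.* Let $x_j'\in C$ be any trajectories such that $\eta_j=x_j'-\hat x_j$ satisfies $\|\eta_j\|_q\le cr$. We have $-\int\langle\dot h_j,\eta_j\rangle=\int\langle h_j,\dot\eta_j\rangle$. Lemma 3.2 and (11) then give
$$\Phi_p(\eta_j)\le5R^2(2/M)^{1/q'}cr+\int_0^1\langle h_j+\Gamma^T\eta_j,\ \tilde v_j-v_j\rangle\,dt+o(r).$$

The part of the integral over $E^c$ is at most
$$2Rr\int_{E_j\setminus E}k+2\int_{E^c}k|\eta_j|\le2\varepsilon cr+o(r).$$

On $E\cap I$, replace $v_j$ by $g$, and $\tilde v_j$ by its nearest point in $K(t_I)$. This changes the total integral by $o(r)$. The new integrand is at most
$$\sigma_I(h_j+\Gamma^T\eta_j)-\langle h_j+\Gamma^T\eta_j,\,g\rangle .$$
If $t\notin T_j$ and $R|\eta_j(t)|\le\lambda r$, this is at most $r\beta(t)$. At the other points of $E$ it is at most $2R^2|\eta_j|$, because $\sigma_I(h_j)=\langle h_j,g\rangle$. By Chebyshev's inequality, those points form a set of measure at most $2/M+Rc/\lambda$.

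Since $c/\lambda=\lambda^2/c=c^{1/3}$, Hölder's inequality, (10) and (9) yield
$$\limsup_j\frac{\Phi_p(\eta_j)}{cr_j}\le2\varepsilon+4n^3R^2c^{1/3}+7R^2\big(2/M+Rc^{1/3}\big)^{1/q'}\le3\varepsilon .$$
The sequence $(x_j')$ was arbitrary, so this bound is uniform in $x_j'$.

Finally, the relaxation theorem gives $x_j\in C$ with $\|x_j-\hat x_j\|_\infty=o(r_j)$. Take $\delta_j=cr_j/2$ and discard finitely many $j$. This proves the theorem with $7\varepsilon$ in place of $\varepsilon$. ◇

## 4 The exact modulus and the equivalence of the norms

Define the least residual of the adjoint system (5) by

$$\tau_X=\inf\big\{\|w^*\zeta+\Phi_p\|_{X^*}:\ p\in\mathcal P,\ \zeta\in N_L(S,w(z)),\ |\zeta|=1\big\}.$$

The dual norm may be infinite. We use the conventions $\inf\emptyset=+\infty$, $1/0=+\infty$ and $1/\infty=0$.

**Theorem 4.1** *Assume (H₁)–(H₃). Then*
$$\operatorname{reg}_X=1/\tau_X .$$
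*Moreover, for every $\alpha>1/\tau_X$ there are $\gamma,r>0$ with the following property. If $x\in C$, $\|x-z\|_\infty\le r$ and $|e|\le r$, then some $x'\in G(e)$ satisfies*
$$\|x'-x\|_X+\gamma\|x'-x\|_{1,1}\le\alpha\,d(w(x)+e,S). \tag{12}$$

The lower bound for $\operatorname{reg}_X$ comes from Theorem 3.1. The upper bound follows the usual route through Ekeland's principle, as in [6, 8].

For $x\in C$, generated by a control $u$, let $Y(x)$ be the convex set of arcs $y$ such that
$$|y(0)|\le1,\qquad\dot y-f_x(t,x,u)\,y\in\operatorname{co}F(t,x)-\dot x\quad\text{a.e.}$$
For $x=z$ we take $u=\bar u$. These arcs are uniformly bounded. For each $y\in Y(x)$ there are $x^s\in C$ such that, as $s\to0^+$,
$$\frac{x^s-x}{s}\to y\ \text{ uniformly},\qquad\|x^s-x\|_{1,1}\le c_3s, \tag{13}$$
where $c_3$ depends only on $\|k\|_1$.

These are the classical diffuse needle variations. Write the selection of $\operatorname{co}F(t,x)$ that defines $y$ as $\sum_{i=0}^n\theta_i(t)f(t,x,u_i(t))$. Apply Lyapunov's theorem on each interval of a sufficiently fine partition, to the integrands $f(t,x,u_i)-\dot x$ and $k$. It gives disjoint sets realizing the weights $s\theta_i$. Use $u_i$ on the $i$-th set and $u$ elsewhere, and start from $x(0)+sy(0)$. Gronwall's lemma then gives (13).

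**Lemma 4.1** *Let $x_j\in C$ converge uniformly to $z$, and let $m_j$ be vector measures converging weak-star to $m$. If $\sup\{m_j(y):y\in Y(x_j)\}\to0$, then $m=\Phi_p$ for some $p\in\mathcal P$.*

**Proof.** Let $A_j=f_x(t,x_j,u_j)$, where $u_j$ is the control of $x_j$, and let $\Psi_j$ be its transition matrix. By variation of constants,
$$m_j(y)=\langle b_j,y(0)\rangle+\int_0^1\langle p_j,\dot y-A_jy\rangle\,dt\qquad\forall y\in W^{1,1}, \tag{14}$$
where $b_j\in\mathbb R^n$ and $p_j(t)=\int_{]t,1]}\Psi_j(s,t)^T\,dm_j(s)$. The functions $p_j$ are uniformly bounded and have uniformly bounded variation. The hypothesis says that
$$|b_j|+\int_0^1\max_{\phi\in F(t,x_j)}\langle p_j,\phi-\dot x_j\rangle\,dt\to0. \tag{15}$$

Along a subsequence, $p_j\to p$ pointwise by Helly's theorem, and $(\dot x_j,A_j)\to(\dot z,A+B)$ weakly in $L^1$. Since $D(t)$ is convex and compact, $(0,B(t))\in D(t)$ a.e. Passing to the limit in (15) gives $p\in\mathcal P$. Hence $B^Tp=0$ by (4), and the limit of (14) is $m=\Phi_p$. ◇

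**Proof of Theorem 4.1.**

*Lower bound.* Suppose (2) holds with a constant smaller than $\alpha$. Let $p\in\mathcal P$, let $\zeta\in N_L(S,w(z))$ be a unit vector, and put $\nu=w^*\zeta+\Phi_p$. We show that $\alpha\|\nu\|_{X^*}\ge1$.

Given $\varepsilon>0$, choose $a\in S$ and a unit vector $\zeta'\in N^F(S,a)$ with $|\zeta'-\zeta|\le\varepsilon$ and $|a-w(z)|<r$, where $r$ is the radius in (2). Take $x_j$ and $\delta_j$ from Theorem 3.1, and set
$$\rho_j=c_1\delta_j/\alpha,\qquad e_j=a-w(x_j)+\rho_j\zeta' .$$
Then $d(w(x_j)+e_j,S)\le\rho_j$. For large $j$, (2) gives a trajectory $x_j+\eta_j\in G(e_j)$ with $\|\eta_j\|_X\le\alpha\rho_j$. By (H₃), $|w(\eta_j)|+\|\eta_j\|_q\le\delta_j$.

The point $a+w(\eta_j)+\rho_j\zeta'$ lies in $S$, and $\zeta'$ is a Fréchet normal at $a$. Therefore
$$\rho_j\le-\langle\zeta',w(\eta_j)\rangle+o(\rho_j)\le\Phi_p(\eta_j)-\nu(\eta_j)+\varepsilon|w(\eta_j)|+o(\rho_j). \tag{16}$$
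By Theorem 3.1, the right side is at most $2\varepsilon\delta_j+\alpha\rho_j\|\nu\|_{X^*}+o(\rho_j)$. Divide by $\rho_j$, let $j\to\infty$, and then let $\varepsilon\to0$. This gives $\alpha\|\nu\|_{X^*}\ge1$, so $\operatorname{reg}_X\ge1/\tau_X$.

*Upper bound.* Let $\alpha>1/\tau_X$, and suppose that (12) fails with $\gamma=r=1/j$ for some pair $(\bar x_j,e_j)$, for every $j$. The set $C$ is complete for the distance $d_j$ induced by $\|\cdot\|_X+j^{-1}\|\cdot\|_{1,1}$. Put $\varphi_j(x)=d(w(x)+e_j,S)$. Ekeland's principle gives a point $x_j$ that minimizes $\varphi_j+\alpha^{-1}d_j(\cdot,x_j)$ on $C$ and satisfies $d_j(x_j,\bar x_j)\le\alpha\varphi_j(\bar x_j)$.

Since (12) fails, $\varphi_j(x_j)>0$. Also $x_j\to z$ in $X$, hence uniformly. Let $a_j$ be a point of $S$ nearest to $w(x_j)+e_j$. Let $\zeta_j\in N^F(S,a_j)$ be the unit vector in the direction of $w(x_j)+e_j-a_j$. By (13) and minimality,
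$$\langle\zeta_j,w(y)\rangle+\alpha^{-1}\|y\|_X\ge-\frac{c_3}{\alpha j}\qquad\forall y\in Y(x_j).$$
By the minimax theorem, there is $\nu_j$ with $\|\nu_j\|_{X^*}\le1/\alpha$ such that $\nu_j-w^*\zeta_j\le c_3/(\alpha j)$ on $Y(x_j)$.

By (H₃), the $\nu_j$ form a bounded sequence of measures. Along a subsequence, $\nu_j\to\nu$ weak-star with $\|\nu\|_{X^*}\le1/\alpha$, and $\zeta_j\to\zeta\in N_L(S,w(z))$ with $|\zeta|=1$. Lemma 4.1 gives $\nu=w^*\zeta+\Phi_p$ with $p\in\mathcal P$. Thus $\tau_X\le1/\alpha$, a contradiction.

This proves (12). Since $X$ and the uniform norm define the same topology on $C$, we get $\operatorname{reg}_X\le1/\tau_X$. ◇

We can now answer the question of the introduction.

**Theorem 4.2** *Assume (H₁)–(H₃). The following assertions are equivalent.*

*i) The system (1) is seminormal at $z$ in $X$.*

*ii) It is normal at $z$.*

*iii) There are $\alpha,r>0$ such that $d_{W^{1,1}}(x,G(e))\le\alpha\,d(w(x)+e,S)$ whenever $x\in C$, $\|x-z\|_\infty\le r$ and $|e|\le r$.*

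*iv) It is seminormal at $z$ in $W^{1,1}$.*

*Moreover, neither these properties nor $\operatorname{reg}_X$ change when $F$ is replaced by $\operatorname{co}F$.*

**Proof.** A nonzero solution of (5) gives $\tau_X=0$. Conversely, if $\tau_X=0$, there are $p_j\in\mathcal P$ and a unit vector $\zeta\in N_L(S,w(z))$ with $\Phi_{p_j}\to-w^*\zeta$ as measures. Since $\Phi_{p_j}\le0$ on $Y(z)$, Lemma 4.1 gives $p\in\mathcal P$ with $w^*\zeta+\Phi_p=0$. This $p$ agrees a.e. with a nonzero solution of (5).

Thus ii) means $\tau_X>0$, and Theorem 4.1 gives i) ⇔ ii) ⇒ iii). Clearly iii) ⇒ iv).

Suppose iv) holds, and let $p$ solve (5) with $\zeta=(p(0),-p(1))$ of norm one. If $x\to z$ in $C$ for the $W^{1,1}$ norm, the associated selection $(v,B)$ satisfies $v\to0$ in $L^1$. By (4) and compactness of $D(t)$, $B^Tp\to0$ in measure, hence in $L^1$. So (6) gives
$$\Phi_p(x-z)\le o(\|x-z\|_{1,1}).$$
Repeat the derivation of (16) with $x_j=z$, $\nu=0$ and any $\rho_j\to0^+$, using iv) to get $\|\eta_j\|_{1,1}\le\alpha\rho_j$. We obtain $1\le2\alpha\varepsilon$ for every $\varepsilon>0$, which is impossible. Hence iv) ⇒ ii).

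Finally, $\operatorname{co}F$ satisfies (H₁) and (H₂), with convex combinations of $n+1$ controls as parameters. It has the same $A$ and $\Pi$, hence the same $\tau_X$. ◇

The error bound theorem of [9] holds in every Banach space, so it can be applied in the space of continuous functions. The next result computes the normal cone that it involves there. It shows that the qualification condition of [9, Theorem 3.1] then amounts exactly to normality.

**Corollary 4.1** *Assume (H₁) with $q=\infty$ and (H₂), and let $F$ have convex values. Regard $C$ as a subset of the space of continuous functions with the uniform norm. Then*
$$N_L(C,z)=\{\Phi_p:\ p\in\mathcal P\}.$$

**Proof.** The set $C$ is closed, by convexity of the values. Let $p\in\mathcal P$ and $\varepsilon>0$. Apply Ekeland's principle to $-\Phi_p$ on $\{x\in C:\|x-x_j\|_\infty\le\delta_j\}$, with $x_j$ and $\delta_j$ from Theorem 3.1. We get $\bar x_j\in C$ within $\delta_j/2$ of $x_j$ such that $\Phi_p\in N^F_{2\varepsilon}(C,\bar x_j)$. Since $\bar x_j\to z$ and $\varepsilon$ is arbitrary, $\Phi_p\in N_L(C,z)$.

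Conversely, let $m_j\in N^F_{\varepsilon_j}(C,x_j)$, with $\varepsilon_j\to0$, $x_j\to z$ and $m_j\to m$ weak-star. By (13), $m_j(y)\le\varepsilon_j\|y\|_\infty$ on $Y(x_j)$. Lemma 4.1 completes the proof. ◇

## 5 Sharpness of the results

In this section $X$ carries the uniform norm. The bound in (H₁) is then needed only near $z$, since $f$ may be multiplied by a cut-off function.

The first example shows that seminormality cannot be replaced by strong controllability in Theorem 4.2 i).

**Example 5.1** System (3) satisfies (H₁) near $z=0$, and (H₂). The arc $p=(0,0,1)$ solves (5). By Theorem 4.2, the system is not seminormal in the uniform norm. It is not strongly locally controllable in $W^{1,1}$ either, since $|x_3(1)-x_3(0)|\le\|x\|_{1,1}^2$.

Now prescribe endpoints $\xi_0,\xi_1$ with $|\xi_0|+|\xi_1|=\delta$ small. Move $(x_1,x_2)$ at unit speed along a segment to the origin at the beginning, and along a segment from the origin at the end. It remains to change $x_3$ by an amount $\Delta$ with $|\Delta|\le2\delta$.

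To do this, run $N=\lfloor1/(200\delta)\rfloor$ times around a circle of area $|\Delta|/N$ through the origin, with the appropriate orientation. This takes time $2\sqrt{\pi|\Delta|N}<1/2$, and we rest during the remaining time. The whole trajectory is $O(\delta)$. So (3) is strongly locally controllable in the uniform norm.

The second example shows that the bound in (H₁) cannot be replaced by the sub-Lipschitz condition of Loewen and Rockafellar [10], which is used in [9].

**Example 5.2** Allow all $u\in\mathbb R^2$ in (3). The inclusion is sub-Lipschitz at $z=0$, its graph is a smooth manifold, and $p=(0,0,1)$ still solves (5).

The mappings $x\mapsto a+x+(0,0,a_1x_2)$ preserve trajectories. By Example 5.1, two points near $0$ at distance $\delta$ can therefore be joined by a trajectory of diameter $O(\delta)$. The joining time can now be arbitrarily short.

Given a trajectory near $z$, compress its time interval slightly and attach such a piece at each end. This corrects an endpoint error $\delta$ at uniform cost $O(\delta)$. So the system is seminormal in the uniform norm without being normal.

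The last example shows that, without (H₂), the two norms give different notions of seminormality, even for convex values and $\mathcal C^1$ data.

**Example 5.3** Let $U=\{u\in\mathbb R^3:\max(|u_1|,|u_2|)\le u_3\le1\}$, and consider
$$\dot x_1=\dot x_2=0,\qquad\dot x_3=x_1^4u_1,\qquad\dot x_4=x_1^5\sin(t/x_1^2)\,u_1+x_2u_2-x_1^6u_3 .$$
The oscillating term is taken to be $0$ at $x_1=0$. The endpoint constraint is $\Delta(x):=x_4(1)-x_4(0)\ge0$, and $z=0$. Hypothesis (H₁) holds near $z$, and the values of $F$ are convex.

*The system is not seminormal in $W^{1,1}$.* Let $x^a=(a,0,0,0)$, with $a>0$ small. Every trajectory $x$ close enough to $x^a$ satisfies $|x_2|\le x_1^6$ and $0<x_1\le2a$. Hence
$$\Delta(x)\le2a\|\dot x_3\|_1\le2a\|x-x^a\|_{1,1}.$$
Since $\Delta(x^a)=0$ and $x^a\to z$ in $W^{1,1}$ as $a\to0$, no constant works in (2).

*The system is seminormal in the uniform norm.* The set $C$ is uniformly closed. By Ekeland's principle, it suffices to find $c_0>0$ such that every trajectory $x$ near $0$ has arbitrarily close trajectories $x'\ne x$ with
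$$\Delta(x')-\Delta(x)\ge c_0\|x'-x\|_\infty .$$
Let $u$ generate $x$. If $x_1=0$, we may take $u_3=1$. Choose $\varsigma=\pm1$ with $\varsigma x_2=|x_2|$. If $x_2=0$, we may take $u_2=\varsigma u_3$. There are three cases.

1. Suppose $u_2\ne\varsigma u_3$ on a set of positive measure, so that $x_2\ne0$. Move $u_2$ slightly towards $\varsigma u_3$. Only $x_4$ changes, by a nonzero nondecreasing function vanishing at $0$. The gain in $\Delta$ equals the uniform change.

2. Suppose $u_2=\varsigma u_3$ and $\int u_3\ge1/2$. Replace $x_2$ by $x_2+\varsigma s$, with $s>0$ small. The gain is at least $s/2$, and the uniform change is at most $2s$.

3. Suppose $\int u_3<1/2$, so that $a:=x_1\ne0$. Put $b=1-u_3$ and $\phi(t)=\sin(t/a^2)$. On each full period of $\phi$ in $[0,1]$, let $\psi=(\phi-\bar\phi)/2$, where $\bar\phi\in[-1,1]$ is a constant for which $b\psi$ has mean zero on that period. Put $\psi=0$ on the remaining interval. Then $|\psi|\le1$, and
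$$u+sb\,(\operatorname{sign}(a)\psi,\,0,\,1)\in U\qquad\text{for }0<s\le1 .$$
There is an absolute constant $\theta>0$ such that $|\psi|\le\theta$ on at most one eighth of each period. Since $0\le b\le1$ and $\int b>1/2$, we get, for small $a$,
$$\int b\psi\phi=2\int b\psi^2\ge\theta^2/2 .$$
The gain is therefore at least $s(\theta^2|a|^5/2-a^6)$. The change in $x_4$ is $O(s|a|^5)$. The change in $x_3$ is $O(sa^6)$, because $b\psi$ has mean zero on periods of length $2\pi a^2$.

In all three cases, the ratio of the gain to the uniform change is bounded below near $z$, as required.
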